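# Consistency of Adversarial Sequence Tagging from One Column and One Row

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial sequence tagging is Fisher consistent for the Hamming loss [Li *et al.*, 2016]. Existing proofs for the trained predictor rely on Lagrangian or Fenchel duality over the space of potentials. We give a proof that only reads two lines of the payoff matrix. The column of the true sequence shows that the training objective is at least the predictor's risk. The row of a Bayes optimal sequence shows that, for one explicit potential, the objective is at most the Bayes risk. The argument covers every optimal potential and every equilibrium predictor, and it does not need the Markov assumption of the original theorem.

## 1 Introduction

A basic requirement for a sequence tagger is that it make optimal predictions when given the true data distribution and rich enough features. Maximum margin methods can fail this requirement [Liu, 2007]. Building on adversarial classification [Asif *et al.*, 2015], Li *et al.* [2016] introduced adversarial sequence tagging (AST), and their main theorem (their Theorem 2) states that AST meets it. Their proof exchanges the optimization over potentials with the optimization over adversaries, and then argues that the adversary must reproduce the true distribution. Later analyses use the same exchange [Fathony *et al.*, 2018a] or convex conjugates [Nowak-Vila *et al.*, 2020; Cao *et al.*, 2025].

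We show that none of these steps is needed. AST predicts by solving a matrix game whose entries are a loss plus a difference of two potentials. In one column, the two potentials cancel each other. In one row, a suitable potential cancels the loss. Together, these cancellations prove the theorem. This paper makes three contributions:

1. We prove the consistency of AST directly from the two inequalities that define an equilibrium.
2. We show that this proof applies to any data distribution, and to any class of potentials containing one specified function.
3. We give a three-variable example showing that, with chain potentials, the theorem cannot be extended to arbitrary losses, even for Markov data.

## 2 Background and Related Work

### 2.1 Notation

An input $\mathbf{x}$ and a sequence $\mathbf{y}=(y_1,\ldots,y_T)$ of labels from a finite set are drawn from a distribution $P$. Capital letters denote random variables, $\hat{\mathbf{y}}$ denotes a prediction, and $\check{\mathbf{y}}$ denotes a sequence chosen by an adversary. Losses are finite and nonnegative. A loss is *additive* if $\mathrm{loss}(\hat{\mathbf{y}},\mathbf{y})=\sum_{t=1}^T \ell_t(\hat y_t,y_t)$. The Hamming loss is the case $\ell_t(\hat y_t,y_t)=I(\hat y_t\neq y_t)$.

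Let $r(\hat{\mathbf{y}}|\mathbf{x})=\mathbb{E}_{P(\mathbf{y}|\mathbf{x})}[\mathrm{loss}(\hat{\mathbf{y}},\mathbf{Y})]$, and let $\mathbf{y}^*(\mathbf{x})$ be its lexicographically first minimizer. The risk of a randomized predictor $\hat P(\hat{\mathbf{y}}|\mathbf{x})$ and the Bayes risk are

$$R(\hat P)=\mathbb{E}_P\Big[\sum_{\hat{\mathbf{y}}}\hat P(\hat{\mathbf{y}}|\mathbf{X})\,r(\hat{\mathbf{y}}|\mathbf{X})\Big],\qquad R^*=\mathbb{E}_P\big[r(\mathbf{y}^*(\mathbf{X})|\mathbf{X})\big].$$

An average is at least a minimum, so $R(\hat P)\ge R^*$. Equality holds exactly when $\hat P(\cdot|\mathbf{x})$ is supported on minimizers of $r(\cdot|\mathbf{x})$ for almost every $\mathbf{x}$.

### 2.2 The Tagging Game

A *potential* is a real-valued function $\psi(\mathbf{x},\mathbf{y})$. Arbitrarily rich features of consecutive labels give the class of all *chain potentials*, $\psi(\mathbf{x},\mathbf{y})=\sum_{t=1}^{T-1}\psi_t(y_t,y_{t+1},\mathbf{x})$, with each $\psi_t$ unrestricted.¹ Given a potential and an example $(\mathbf{x},\mathbf{y})$, AST forms the payoff matrix

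$$C^{\psi}_{\mathbf{x},\mathbf{y}}(\hat{\mathbf{y}},\check{\mathbf{y}})=\mathrm{loss}(\hat{\mathbf{y}},\check{\mathbf{y}})+\psi(\mathbf{x},\check{\mathbf{y}})-\psi(\mathbf{x},\mathbf{y}). \tag{1}$$

The predictor chooses rows and minimizes, while the adversary chooses columns and maximizes. Mixed strategies $\hat P$ and $\check P$ form an *equilibrium* with *value* $v_\psi(\mathbf{x},\mathbf{y})$ if

$$\sum_{\hat{\mathbf{y}}}\hat P(\hat{\mathbf{y}}|\mathbf{x})\,C^{\psi}_{\mathbf{x},\mathbf{y}}(\hat{\mathbf{y}},\check{\mathbf{y}})\le v_\psi(\mathbf{x},\mathbf{y})\quad\text{for every column }\check{\mathbf{y}}, \tag{2}$$

$$\sum_{\check{\mathbf{y}}}\check P(\check{\mathbf{y}}|\mathbf{x})\,C^{\psi}_{\mathbf{x},\mathbf{y}}(\hat{\mathbf{y}},\check{\mathbf{y}})\ge v_\psi(\mathbf{x},\mathbf{y})\quad\text{for every row }\hat{\mathbf{y}}. \tag{3}$$

The method is well defined because every finite matrix game has an equilibrium and a unique value [von Neumann and Morgenstern, 1947]. Changing $\mathbf{y}$ adds the same constant to every entry, so the equilibrium strategies do not depend on $\mathbf{y}$.

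Trained on $P$ with a class of potentials $\Psi$, AST chooses $\psi\in\Psi$ to minimize

$$V(\psi)=\mathbb{E}_P\big[v_\psi(\mathbf{X},\mathbf{Y})\big]. \tag{4}$$

It then predicts with an equilibrium strategy $\hat P$ for $\psi$, either by sampling from it or by taking its most probable sequence. This restates Eqs. (6)–(8) of Li *et al.* [2016], with $\psi$ in place of $\theta\cdot\Phi$.

> ¹ When $T=1$, every potential counts as a chain potential. Potentials and predictors are taken to be measurable. The game value is continuous in the matrix entries, and it is nonnegative by Eq. (2) with $\check{\mathbf{y}}=\mathbf{y}$. Hence $V(\psi)\in[0,\infty]$ is defined without any integrability assumption.

### 2.3 Scope of the Consistency Claim

Neither the optimal potential nor the equilibrium need be unique. Definition 1 asks for optimal predictions however these choices are made.

**Definition 1.** *AST with class $\Psi$ is Fisher consistent for a loss and a distribution $P$ if $V$ attains its minimum over $\Psi$, and every equilibrium predictor $\hat P$ of every minimizer satisfies, for almost every $\mathbf{x}$,*

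$$\hat P(\hat{\mathbf{y}}|\mathbf{x})>0\ \Longrightarrow\ \hat{\mathbf{y}}\in\operatorname*{argmin}_{\mathbf{y}'}\ \mathbb{E}_{P(\mathbf{y}|\mathbf{x})}[\mathrm{loss}(\mathbf{y}',\mathbf{Y})].$$

In particular, both a sampled sequence and a most probable sequence are then optimal.

Li *et al.* [2016] work with the Hamming loss and assume that $P(\mathbf{y}|\mathbf{x})$ is a Markov chain. Their footnote 1 infers that an adversary matching the pairwise marginals of such a chain must equal it, which would suggest consistency for every loss. However, the adversary need not be Markov. Theorem 1 shows that some condition on the loss is necessary. It is not used in the proof of the main theorem.

**Theorem 1.** *Consider a single input, three binary labels, and the Markov distribution $P$ of Table 1. AST with chain potentials is not Fisher consistent for the whole-sequence loss $I(\hat{\mathbf{y}}\ne\mathbf{y})$.*

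Table 1: Two distributions with the same marginals on $(y_1,y_2)$ and on $(y_2,y_3)$. Unlisted sequences have probability zero.

| $\mathbf{y}$ | 000 | 010 | 011 | 110 | 111 |
|---|---|---|---|---|---|
| $25\,P(\mathbf{y})$ | 7 | 2 | 4 | 4 | 8 |
| $25\,Q(\mathbf{y})$ | 7 | 0 | 6 | 6 | 6 |

*Proof.* Under $P$, the labels $Y_1$ and $Y_3$ are independent given $Y_2$, so $P$ is Markov. Every chain potential has the same mean under $P$ and $Q$. Averaging Eq. (2) over $\check{\mathbf{y}}\sim Q$ and $\mathbf{y}\sim P$ therefore gives

$$V(\psi)\ge 1-\sum_{\hat{\mathbf{y}}}\hat P(\hat{\mathbf{y}})Q(\hat{\mathbf{y}})\ge \tfrac{18}{25},$$

and the last inequality is strict unless $\hat P(000)=1$.

The chain potential $\psi^\circ(\mathbf{y})=I(y_1y_2=00)-I(y_2y_3=01)$ is at most $I(\mathbf{y}=000)$ and has mean $7/25$ under $P$. Each entry in row $000$ of its matrix is thus at most $1-\psi^\circ(\mathbf{y})$, and Eq. (3) gives $V(\psi^\circ)\le 18/25$. So every minimizer predicts $000$, whereas the unique optimal prediction is $111$. □

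### 2.4 Previous Consistency Arguments

Fathony *et al.* [2018a, Theorem 3] give a brief argument for additive losses on graphical models. It concerns a constrained game, in which rich features force the adversary to match the true marginals. The link to the training objective comes from their Theorem 1, which uses Lagrange multipliers and strong duality. Fathony *et al.* [2018b] and Nowak-Vila *et al.* [2020] also analyze a different prediction rule, which maximizes the potential. Cao *et al.* [2025] prove a regret bound for the predictor's mixed strategy in a family of Fenchel–Young losses, using conjugates and infimal convolution. That family includes the objective in Eq. (4), by taking their base negentropy to be the indicator function of the marginal polytope.

Both ingredients of our proof have precedents. That a worst-case value bounds the true risk is a standard observation in robust Bayes decision theory [Grünwald and Dawid, 2004; Mazuelas *et al.*, 2022]. The negated loss of a Bayes prediction appears as an optimal potential in Fathony *et al.* [2018b] and Nowak-Vila *et al.* [2020, Theorem 3.2]. Nowak-Vila *et al.* [2022] note that the game value at such a potential reproduces the loss, making it an embedding in the sense of Finocchiaro *et al.* [2019]. Our contribution is to see that each ingredient, in the form needed, is a single equilibrium inequality, and that the two together are a complete proof.

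## 3 One Column and One Row

### 3.1 Consistency

**Theorem 2.** *For every distribution $P$ and every additive loss, including the Hamming loss, AST with chain potentials is Fisher consistent. More generally, AST is Fisher consistent for any loss and any class $\Psi$ that contains*

$$\psi^*(\mathbf{x},\mathbf{y})=-\mathrm{loss}(\mathbf{y}^*(\mathbf{x}),\mathbf{y}).$$

*Proof.* For an additive loss, each term of $\psi^*(\mathbf{x},\mathbf{y})=-\sum_t\ell_t(y_t^*(\mathbf{x}),y_t)$ depends only on $\mathbf{x}$ and one label, so $\psi^*$ is a chain potential. It therefore suffices to prove the general statement. Take any $\psi\in\Psi$ and any equilibrium predictor $\hat P$ for it.

*The column.* By Eq. (1), $C^{\psi}_{\mathbf{x},\mathbf{y}}(\hat{\mathbf{y}},\mathbf{y})=\mathrm{loss}(\hat{\mathbf{y}},\mathbf{y})$ for every $\hat{\mathbf{y}}$. Applying Eq. (2) to this column and taking expectations gives $R(\hat P)\le V(\psi)$.

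*The row.* By Eq. (1), $C^{\psi^*}_{\mathbf{x},\mathbf{y}}(\mathbf{y}^*(\mathbf{x}),\check{\mathbf{y}})=\mathrm{loss}(\mathbf{y}^*(\mathbf{x}),\mathbf{y})$ for every $\check{\mathbf{y}}$. Applying Eq. (3) for $\psi^*$ to this constant row and taking expectations gives $V(\psi^*)\le R^*$.

Hence

$$V(\psi^*)\le R^*\le R(\hat P)\le V(\psi). \tag{5}$$

So $\psi^*$ minimizes $V$. If $\psi$ is any minimizer, the two ends of Eq. (5) agree and $R(\hat P)=R^*$. Thus $\hat P(\cdot|\mathbf{x})$ is supported on optimal sequences for almost every $\mathbf{x}$. □

Specializing to Markov distributions gives the theorem of Li *et al.* [2016]. Their proof also considers unrestricted potentials $\psi(\mathbf{x},\mathbf{y})$, and the general statement covers that class for every loss.

### 3.2 Approximate Training

Setting $\psi=\psi^*$ in Eq. (5) shows that $\min_\Psi V=R^*$. Under the hypotheses of Theorem 2, every $\psi\in\Psi$ and each of its equilibrium predictors therefore satisfy

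$$R(\hat P)-R^*\le V(\psi)-\min_{\Psi}V. \tag{6}$$

This recovers, for AST, the mixed-strategy regret bound of Cao *et al.* [2025].

### 3.3 The Constrained Formulation

Li *et al.* [2016] first present AST as a constrained game (their Eq. (5)). There the predictor minimizes $W(\hat P)$, its worst expected loss over all $\check P(\check{\mathbf{y}}|\mathbf{x})$ that give each feature its true mean. Rich features include $\psi^*$ in their span, so $\psi^*$ also has its true mean under every feasible adversary.

The same two steps apply. The true distribution is feasible, so $R(\hat P)\le W(\hat P)$. The constraint on $\psi^*$ says that the predictor $\mathbf{y}^*$ has expected loss $R^*$ against every feasible adversary. Any minimizer $\hat P$ of $W$ thus has $R(\hat P)\le W(\hat P)\le W(\mathbf{y}^*)=R^*$. This is the argument of Fathony *et al.* [2018a], reduced to a single constraint. Both formulations are therefore consistent, and their equivalence is never needed.

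## 4 Comparison with Previous Proofs

Table 2 lists what each argument uses beyond the existence of equilibria in finite matrix games, which is already required to define AST.

Table 2: Consistency arguments for the adversarial training objective.

| Argument | Object analyzed | Additional tools |
|---|---|---|
| Li *et al.* [2016] | Optimal value | Lagrangian duality; identification of the adversary; Markov assumption |
| Fathony *et al.* [2018a] | Constrained game | Marginal matching; strong duality to reach the training objective |
| Nowak-Vila *et al.* [2020] | Maximizer of the potential | Fenchel duality; subdifferentials on the marginal polytope |
| Cao *et al.* [2025] | Every equilibrium predictor | Fenchel conjugates; infimal convolution |
| Theorem 2 | Every equilibrium predictor | Two substitutions in Eq. (1) |

The duality step in the first two arguments equates optimal values. To reach the trained tagger, one must still show that an optimal potential exists and that its equilibrium predictors are optimal. Eq. (5) gives the optimal value and both of these facts at once. It uses no convexity or linear structure of $\Psi$, and it never determines the adversary's strategy.

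## 5 Conclusion

We have proved the consistency of adversarial sequence tagging from one column and one row of its payoff matrix. The proof needs only that the potentials can express the negated loss of a Bayes optimal prediction. Chain potentials can always do this for the Hamming loss, whatever the dependence among the labels. For general losses, consistency can fail even when the labels form a Markov chain.

## References

[Asif *et al.*, 2015] Kaiser Asif, Wei Xing, Sima Behpour, and Brian D. Ziebart. Adversarial cost-sensitive classification. In *UAI*, 2015.

[Cao *et al.*, 2025] Yuzhou Cao, Han Bao, Lei Feng, and Bo An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. In *NeurIPS*, 2025. arXiv:2505.09432.

[Fathony *et al.*, 2018a] Rizal Fathony, Ashkan Rezaei, Mohammad Ali Bashiri, Xinhua Zhang, and Brian D. Ziebart. Distributionally robust graphical models. In *NeurIPS*, 2018. arXiv:1811.02728.

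[Fathony *et al.*, 2018b] Rizal Fathony, Kaiser Asif, Anqi Liu, Mohammad Ali Bashiri, Wei Xing, Sima Behpour, Xinhua Zhang, and Brian D. Ziebart. Consistent robust adversarial prediction for general multiclass classification. arXiv:1812.07526, 2018.

[Finocchiaro *et al.*, 2019] Jessie Finocchiaro, Rafael Frongillo, and Bo Waggoner. An embedding framework for consistent polyhedral surrogates. In *NeurIPS*, 2019.

[Grünwald and Dawid, 2004] Peter D. Grünwald and A. Philip Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32:1367–1433, 2004.

[Li *et al.*, 2016] Jia Li, Kaiser Asif, Hong Wang, Brian D. Ziebart, and Tanya Berger-Wolf. Adversarial sequence tagging. In *IJCAI*, 2016.

[Liu, 2007] Yufeng Liu. Fisher consistency of multicategory support vector machines. In *AISTATS*, pages 291–298, 2007.

[Mazuelas *et al.*, 2022] Santiago Mazuelas, Yuan Shen, and Aritz Pérez. Generalized maximum entropy for supervised classification. *IEEE Transactions on Information Theory*, 2022. arXiv:2007.05447.

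[Nowak-Vila *et al.*, 2020] Alex Nowak-Vila, Francis Bach, and Alessandro Rudi. Consistent structured prediction with max-min margin Markov networks. In *ICML*, 2020. arXiv:2007.01012.

[Nowak-Vila *et al.*, 2022] Alex Nowak-Vila, Alessandro Rudi, and Francis Bach. On the consistency of max-margin losses. In *AISTATS*, 2022. arXiv:2105.15069.

[von Neumann and Morgenstern, 1947] John von Neumann and Oskar Morgenstern. *Theory of Games and Economic Behavior*. Princeton University Press, 1947.
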